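# The Capacity of Embedded Inference for Structured Multilabel Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Implications and exclusions between labels can be enforced without inference by representing the labels as nested or disjoint balls. Such a predictor never outputs an illegal labelling. We ask whether it can still output every legal one. Each set of constraints turns out to carry a *load*, loads of independent sets add, and every legal labelling can be retained exactly when the total is below one. We determine the load of every taxonomy and characterize the constraints of load zero. In particular, three independent three-way choices can be embedded but four cannot, in any dimension, and the smallest positive load is $17-12\sqrt2$. On many independent uniform $q$-way choices, the best attainable accuracy tends to $2/q$, although the same score model with inference can be exact.

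## 1 Introduction

Multilabel predictors are often required to respect logical relationships. Hierarchy and exclusion (HEX) graphs [3] express two kinds: one label implies another, or two labels cannot hold together. Mirzazadeh, Ravanbakhsh, Ding and Schuurmans [13] showed that these relationships can be built into a quadratic score model, after which each label can be thresholded separately. Each label is then a Euclidean ball, implication is containment, and exclusion is disjointness. Related representations have since been used for ontologies [9] and in hyperbolic space [18].

That guarantee is one-sided, since a predictor that never outputs any label also satisfies every constraint. In this paper we ask when the constraints can be embedded while every legal labelling remains available. The embedding dimension and the input representation are unrestricted, so one might expect this to be easy. It already fails for four unrelated attributes with three values each.

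Our main result is an addition law that explains the failure. We attach to each HEX graph a number in $[0,1]$, its load, and prove that independent graphs can be embedded together if and only if their loads sum to less than one. We then compute loads (Table 1) and show that exceeding the budget can destroy most of a predictor's accuracy.

| Constraints | Load | Independent copies that can be embedded |
|---|---|---|
| Flat graphs (Section 4.2) | $0$ | any number |
| Four labels, consecutive ones exclusive | $17-12\sqrt2$ | 33 |
| Three exclusive labels | $1/4$ | 3 |
| $q\ge4$ exclusive labels | $(q-2)/(2q-2)$ | 2 |
| Binary taxonomy with $L\ge4$ leaves | $\cos^2(\pi/L)$ | 1 |

Table 1: Exact loads. The embedding dimension is unrestricted.

The closest positive results come from neural coding, where the legal labellings of a HEX graph are called a degree two code. Every such code can be realized by boxes [7]. It can be realized by balls when the graph of logically unrelated pairs is chordal [2], a condition that fails once two components contain constraints. The closest negative results concern sphere orders. Some partial orders are not containment orders of balls in any dimension [4], and Meyer [12] recently proved this for the 64-element Boolean lattice. In those examples even the pairwise relationships cannot be drawn. Exclusions alone never cause that difficulty, because every graph is an intersection graph of congruent balls [11]. Our obstructions concern joint labellings, arise with twelve labels, and have matching constructions.

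The addition law is a hyperbolic counterpart of the no-dimension colorful Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1, Theorem 4.1], in which squared Euclidean radii add. We also use the classical device of centering a measure by a symmetry of the sphere [6], as does [12]. Throughout we study what a model can represent, leaving aside optimization and generalization.

## 2 Background

A *HEX graph* $H$ is a set of implications $i\Rightarrow j$ and exclusions $\neg i\vee\neg j$ on $\ell$ labels. Let $\mathcal Y(H)\subseteq\{0,1\}^\ell$ be the set of labellings that satisfy them, called *legal*. We assume that the implications are acyclic and that each label is on in some legal labelling. The all-zero labelling is always legal. Graphs on disjoint label sets are *independent*, and the legal labellings of their union form a Cartesian product.

**Ball Models** The scores of [13, Lemma 2] have the form
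$$s_k(z)=\gamma_k-\|z-\nu_k\|^2,\tag{1}$$
where $z\in\mathbb R^d$ is the embedded input. Label $k$ is predicted when $z$ lies in $B_k=\{s_k\ge0\}$. Call this *ball model* *sound* if its output is legal for every $z\in\mathbb R^d$. The constraints of [13, Theorems 3 and 4] guarantee soundness in this sense, which is why they need no assumption on the input features.

A sound model is *lossless* if every legal labelling is the output at some $z$. The graph $H$ is *embeddable* if it has a lossless model in some dimension. Our impossibility results apply to all sound models, however they are trained and however $z$ is computed from the input.

## 3 Combining Independent Constraints

### 3.1 Load

It is convenient to replace balls by half-spaces. Let $D$ be the open unit ball of a Euclidean space. An *arrangement* is a list of nonzero affine functions $f_1,\dots,f_\ell$. A point $u\in D$ is a *witness* for $y\in\{0,1\}^\ell$ if $f_k(u)>0$ whenever $y_k=1$ and $f_k(u)<0$ whenever $y_k=0$. The arrangement *realizes* the set of labellings that have witnesses. With $D$ read as the Klein model, these are hyperbolic half-space predictors of the kind used in [18].

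The *load* of a nonempty set $\mathcal Y\subseteq\{0,1\}^\ell$ is
$$\lambda(\mathcal Y)=\inf\{r^2:\text{some arrangement realizes }\mathcal Y,\text{ with a witness of norm}\le r\text{ for each }y\in\mathcal Y\}.\tag{2}$$
Set $\lambda(\mathcal Y)=1$ if no arrangement realizes $\mathcal Y$, and write $\lambda(H)=\lambda(\mathcal Y(H))$. Unused coordinates can be added to the space freely. We will need three more observations.

1. *Flipping* a label, that is, exchanging its values 0 and 1, preserves the load: negate $f_k$.
2. Deleting labels cannot increase the load. The remaining functions realize the projection of $\mathcal Y$, because their witnesses can be moved off the deleted hyperplanes.
3. Say that a point *violates* a constraint if the two functions involved have the forbidden strict signs there. In dimension at least three, a violation occurs in $D$ if and only if one occurs on the unit sphere. One direction is continuity. For the other, follow a line on which both functions are constant. All witnessed labellings are legal exactly when $D$ contains no violation.

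**Proposition 1** *$H$ is embeddable if and only if $\lambda(H)<1$.*

*Proof:* Let $\sigma(z)=(2z,\|z\|^2-1)/(1+\|z\|^2)$. This maps $\mathbb R^d$ onto the unit sphere of $\mathbb R^{d+1}$ minus its north pole $e$. For affine $f$,
$$(1+\|z\|^2)f(\sigma(z))=f(e)\|z\|^2+2\langle w,z\rangle+f(-e),\tag{3}$$
where $w$ consists of the first $d$ coefficients of $f$. Every score (1) arises in this way.

Given a lossless model, choose a point for each legal labelling. Enlarge all radii by the same small amount, so that these points keep their labellings and lie on no boundary, and add coordinates so that $d\ge2$. Containment and disjointness are preserved. Now (3) gives an arrangement with no violation on the sphere, hence none in $D$. The images of the chosen points, moved slightly inward, witness all legal labellings.

Conversely, take an arrangement realizing $\mathcal Y(H)$. Add an unused coordinate, lift one witness for each labelling to the sphere, and rotate so that $e$ is the lift for the all-zero labelling. Then $f_k(e)<0$, and dividing (3) by $|f_k(e)|$ gives scores of the form (1). The open balls $\{s_k>0\}$ are nested and disjoint as required. Number the labels so that $i\Rightarrow j$ entails $i>j$, and reduce the $k$th radius by $k\varepsilon$. For small $\varepsilon$ the closed balls form a lossless model. ∎

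The last step makes all containments and separations strict. An embeddable graph therefore also has a lossless model with the positive margin $\delta$ used in [13].

### 3.2 The Addition Law

Placing independent arrangements in orthogonal subspaces adds their loads. We now show that no joint construction does better.

**Theorem 2** *For any nonempty sets of labellings $\mathcal Y_1,\dots,\mathcal Y_n$,*
$$\lambda(\mathcal Y_1\times\dots\times\mathcal Y_n)=\min\Big\{1,\ \sum_{g=1}^n\lambda(\mathcal Y_g)\Big\}.\tag{4}$$
*In particular, the union of independent HEX graphs $H_1,\dots,H_n$ is embeddable if and only if $\sum_g\lambda(H_g)<1$.*

*Proof:* Suppose the sum is below one. Choose nearly optimal arrangements, and let the $g$th act on the block $u_g$ of $u=(u_1,\dots,u_n)$. If $\|u\|<1$ then each $\|u_g\|<1$, so only labellings in the product are witnessed. Concatenating witnesses proves "$\le$" in (4).

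For the converse, suppose an arrangement realizes the product with witnesses $u(y)$ of norm at most $r<1$, where $y=(y_1,\dots,y_n)$ and $y_g\in\mathcal Y_g$. It suffices to prove $\sum_g\lambda(\mathcal Y_g)\le r^2$.

*Step 1: changing the center.* For $a\in D$ put $c=\sqrt{1-\|a\|^2}$ and
$$T_a(u)=\Big(cI+\frac{aa^\top}{1+c}\Big)\frac{u-a}{1-\langle a,u\rangle}.$$
In coordinates with $a=(\alpha,0)$ and $u=(\xi,u')$, this is $(\xi-\alpha,\,cu')/(1-\alpha\xi)$. Direct substitution gives $T_a^{-1}=T_{-a}$ and
$$1-\|T_a(u)\|^2=\frac{c^2(1-\|u\|^2)}{(1-\langle a,u\rangle)^2}.\tag{5}$$
Thus $T_a$ is a bijection of $D$. The functions $(1+\langle a,u\rangle)f_k(T_{-a}(u))$ are affine and realize the same product, with witnesses $v(y)=T_a(u(y))$.

*Step 2: choosing the center and weights.* Let $\mu_g$ be a probability distribution on $\mathcal Y_g$, and draw the $y_g$ independently. For every $b\in\mathcal Y_g$ define
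$$m_g(b)=\mathbb E\,v(y_1,\dots,y_{g-1},b,y_{g+1},\dots,y_n).$$
Also put $\omega=1/(1-\langle a,u(y)\rangle)>0$.

We argue as in Nash's proof of the existence of equilibria [15]. On the compact convex set of tuples $(a,\mu_1,\dots,\mu_n)$ with $\|a\|\le r$, define a correspondence. It replaces $a$ by $\mathbb E[\omega u(y)]/\mathbb E\omega$, and it replaces each $\mu_g$ by any distribution supported on the maximizers of $\|m_g(\cdot)\|$. The correspondence maps the set to itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem [8] it has a fixed point, at which
$$\mathbb E[\omega(u(y)-a)]=0,\qquad \mathbb E\|m_g(y_g)\|^2=\max_b\|m_g(b)\|^2.\tag{6}$$

The first identity gives $\mathbb Ev=0$. It also gives $1=\mathbb E[\omega(1-\langle a,u(y)\rangle)]=c^2\,\mathbb E\omega$. By (5) and Jensen's inequality,
$$1-\mathbb E\|v\|^2\ \ge\ c^2(1-r^2)\,\mathbb E\omega^2\ \ge\ \frac{1-r^2}{c^2}\ \ge\ 1-r^2.\tag{7}$$

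*Step 3: separating the factors.* The vectors $m_g(y_g)=\mathbb E[v\mid y_g]$ are independent and have mean zero. Hence
$$0\le\mathbb E\Big\|v-\sum_gm_g(y_g)\Big\|^2=\mathbb E\|v\|^2-\sum_g\mathbb E\|m_g(y_g)\|^2.\tag{8}$$
The transformed functions belonging to factor $g$ realize $\mathcal Y_g$. For these functions, $m_g(b)$ is a convex combination of witnesses for $b$, so it is itself a witness. Therefore $\lambda(\mathcal Y_g)\le\max_b\|m_g(b)\|^2$. Summing and applying (6), (8) and (7) gives $\sum_g\lambda(\mathcal Y_g)\le r^2$. ∎

## 4 Computing Loads

Theorem 2 reduces the problem to connected graphs. We first treat taxonomies, and then identify all graphs that use none of the budget.

### 4.1 Taxonomies

A *taxonomy* is a rooted tree whose nonroot nodes are the labels. Each label implies its parent, unless that parent is the root, and siblings are exclusive. Legal labellings correspond to nodes: the labels that are on form the path from the root to that node.

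An open spherical cap of angular radius $\theta\in(0,\pi)$ has *curvature* $\kappa=\cot\theta$. Call a list $\kappa_1,\dots,\kappa_m$ *packable* if $\kappa_i+\kappa_j\ge0$ for $i\ne j$ and
$$Q(\mu):=\Big(\sum_i\mu_i\kappa_i\Big)^2+2\sum_i\mu_i^2\ \ge\ 1\quad\text{for every probability vector }\mu.\tag{9}$$
This is a weighted form of Rankin's bound [16], related to the spherical Descartes circle theorem [10].

**Lemma 3** *A list is packable if and only if it is the list of curvatures of pairwise disjoint open caps on a sphere of some positive dimension.*

*Proof:* Caps with centers $w_i,w_j$ are disjoint exactly when the angle between the centers is at least $\theta_i+\theta_j$. This requires $\theta_i+\theta_j\le\pi$, or equivalently $\kappa_i+\kappa_j\ge0$. The vectors $b_i=w_i/\sin\theta_i$ then satisfy $\|b_i\|^2=1+\kappa_i^2$ and $\langle b_i,b_j\rangle\le\kappa_i\kappa_j-1$. So $0\le\|\sum_i\mu_ib_i\|^2\le Q(\mu)-1$.

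Conversely, let $\mu$ minimize $Q$ over probability vectors, with value $\beta\ge1$, and put $\bar\kappa=\sum_i\mu_i\kappa_i$. Optimality gives $\bar\kappa\kappa_i+2\mu_i\ge\beta$, with equality when $\mu_i>0$.

If some $\mu_i=0$, then $\bar\kappa\kappa_i\ge1$. Both factors are positive, since $\kappa_i<0$ would make all other curvatures, and hence $\bar\kappa$, positive. Lower each such $\kappa_i$ to $\beta/\bar\kappa$, which only enlarges the required cap. The pairwise conditions persist, since now $\bar\kappa(\kappa_i+\kappa_j)=2\beta-2\mu_i-2\mu_j\ge0$.

We may thus assume that $\bar\kappa\kappa_i+2\mu_i=\beta$ for all $i$. Then $\mu$ minimizes the convex function $Q$ on the whole hyperplane $\sum_i\mu_i=1$. By homogeneity and continuity, $\kappa\kappa^\top+2I-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Vectors with this Gram matrix have pairwise angles $\theta_i+\theta_j$, and their directions serve as centers. ∎

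**Theorem 4** *The load of a taxonomy is $K^2/(1+K^2)$, where $K$ is the infimum of $\max_v|\kappa_v|$ over assignments of real numbers to the labels such that*

- *the numbers assigned to the children of the root are packable, and*
- *for each label $v$, the numbers assigned to its children, together with $-\kappa_v$, are packable.*

*Proof:* Take a realization in dimension at least three with witnesses of norm at most $r<1$. Each $f_v$ takes both signs at these witnesses. After scaling, $f_v(u)=\langle w_v,u\rangle-\cos\theta_v$ with $\|w_v\|=1$ and $|\cos\theta_v|<r$. On the sphere, the positive caps of siblings are disjoint from one another and from the negative cap of their parent label. So $\kappa_v=\cot\theta_v$ is feasible by Lemma 3. Since $\cos^2\theta=\kappa^2/(1+\kappa^2)$, this proves the lower bound.

Given a feasible assignment, place caps on a high-dimensional sphere from the root downward. At label $v$, rotate the packing from Lemma 3 so that its cap of curvature $-\kappa_v$ is complementary to the cap already placed for $v$. Finally, reduce each angular radius by $\varepsilon$ times the depth of its label.

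The resulting caps are nested and disjoint as required, and their boundaries are pairwise disjoint. By the line argument in observation 3, their hyperplanes do not meet in $D$, and $D$ contains no violation. Near $(\cos\theta_v)w_v$ there are therefore witnesses for two legal labellings that differ only in $v$. These must be the labellings of $v$ and of its parent. Every legal labelling occurs in this way, and letting $\varepsilon\to0$ proves the upper bound. ∎

**Corollary 5** *A group of $q\ge2$ pairwise exclusive labels has load $(q-2)/(2q-2)$. A taxonomy with $L\ge2$ leaves in which every internal node has two children has load $\cos^2(\pi/L)$, whatever its shape.*

*Proof:* For the group, uniform $\mu$ in (9) gives $K^2\ge1-2/q$. The constant assignment $\sqrt{1-2/q}$ is packable because $\sum_i\mu_i^2\ge1/q$.

For the binary taxonomy, recall that the three angles between three unit vectors sum to at most $2\pi$. The radii of three disjoint caps therefore sum to at most $\pi$. Hence the radii of the children of a label $v$ sum to at most $\theta_v$. Those of the root's children sum to at most $\pi$, so some leaf has radius at most $\pi/L$. Conversely, divide a circle into $L$ equal arcs in tree order, and give each label the arc spanned by its leaves. All radii then lie in $[\pi/L,\pi-\pi/L]$. ∎

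**Corollary 6** *Consider independent groups of pairwise exclusive labels, disregarding groups of size two. Their union is embeddable if and only if there are at most two groups, or there are three with sizes*
$$(3,3,q)\ \text{ for some }q\ge3,\qquad(3,4,4),\qquad(3,4,5),\qquad\text{or}\qquad(3,4,6).$$

*Proof:* The loads for $q=3,4,5,6,7,\dots$ are $\frac14,\frac13,\frac38,\frac25,\frac5{12},\dots$, increasing toward $\frac12$. Apply Theorem 2. ∎

Subtracting one from each size gives the familiar Platonic triples. Twelve labels suffice for failure in three ways: four groups of three, three groups of four, or two complete binary taxonomies of depth two.

The convex constraints of [13] attain every positive case of Corollary 6. Choose $t_g>0$ with $t_g^2$ above the load of group $g$ and $\sum_gt_g^2<1$. Give the labels $k$ of each group the unit vertices $w_k$ of a centered regular simplex, using orthogonal subspaces for different groups. Set $\nu_k=w_k/t_g$ and $\gamma_k=t_g^{-2}-1$. Within a group, $\frac12\|\nu_j-\nu_k\|^2>\gamma_j+\gamma_k$, which is their exclusion constraint for small $\delta$. A legal labelling is output at the sum of the vectors $t_gw_k$ of its active labels.

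### 4.2 Constraints of Zero Load

Call two labels *related* if some pair of their values occurs in no legal labelling. Under our assumptions, exactly one pair is then missing. These pairs determine every projection of $\mathcal Y(H)$. Indeed, to extend a partial assignment, switch on its active labels and everything they imply. Any resulting conflict involves at most two of the assigned labels.

A *literal* is a label or its negation. Call $H$ *flat* if

- (a) no three literals on distinct labels are pairwise incompatible, and
- (b) the graph of related pairs has no induced path on four vertices.

Corollary 5 measures the obstruction in (a). The next lemma measures the one in (b).

**Lemma 7** *Four labels with the exclusions $\{1,2\},\{2,3\},\{3,4\}$ have load $17-12\sqrt2$.*

*Proof:* Put $r_0=3-2\sqrt2$, so that $r_0^2=17-12\sqrt2$ and $(1+r_0)/(1-r_0)=\sqrt2$.

Take a realization with witnesses of norm at most $r<1$. The convex set $\{(f_i(u),f_{i+1}(u)):u\in D\}$ misses the open positive quadrant. By separation, some nonzero nonnegative combination of $f_i$ and $f_{i+1}$ is nonpositive on $D$. Both coefficients are positive, since each function is positive somewhere. Rescaling successively along the path, we may assume that $h_i=-f_i-f_{i+1}\ge0$ on $D$ for $i=1,2,3$. Note that
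$$f_1+f_4=h_2-h_1-h_3,\qquad f_3-f_1=h_1-h_2.$$

At the witness $u$ for $1001$ we have $h_2(u)>h_1(u)+h_3(u)$. Reversing the path if necessary, $h_2(u)>2h_1(u)$. At the witness $u'$ for $0010$ we have $h_1(u')>h_2(u')$. An affine $h\ge0$ on $D$ lies between $(1-r)h(0)$ and $(1+r)h(0)$ at points of norm at most $r$. With $C=(1+r)/(1-r)$, it follows that
$$2h_1(u)<h_2(u)\le Ch_2(u')<Ch_1(u')\le C^2h_1(u).$$
Thus $C>\sqrt2$ and $r>r_0$.

For the upper bound, use coordinates $(\xi,x)$ and a small $\eta>0$. Set $h_1=\eta(1-\xi)$, $h_2=\sqrt2\,\eta(1+\xi)$, and
$$f_2=x-\tfrac12h_2,\qquad f_3=-x-\tfrac12h_2,\qquad f_1=-f_2-h_1,\qquad f_4=-f_3-h_1.$$
Consecutive functions have negative sum on $D$, so there is no violation.

At $\xi=-r_0$ we have $h_1=h_2$. There $f_1,f_3$ vanish at $x=-h_1/2$, and $f_2,f_4$ vanish at $x=h_1/2$. At $\xi=r_0$ we have $h_2=2h_1$, and $f_1,f_4$ vanish at $x=0$. At each of these three points the vanishing functions have independent gradients and the other two are negative. Nearby points thus witness all subsets of $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$, which are all the legal labellings. The norms of the three points tend to $r_0$ as $\eta\to0$. ∎

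**Theorem 8** *If $H$ is flat then $\lambda(H)=0$. Otherwise $\lambda(H)\ge17-12\sqrt2$.*

*Proof:* Suppose the missing pairs on edges $ij$ and $jk$ specify different values of $j$. Then the values they specify for $i$ and $k$ cannot occur together, so $i$ and $k$ are related. Consequently, along an induced path the missing pairs agree at every shared label.

If (a) fails, then up to flips some projection of $\mathcal Y(H)$ is that of three exclusive labels, which has load $1/4$. If (b) fails, the preceding paragraph shows that up to flips some projection is that of Lemma 7. This proves the second assertion.

Now let $H$ be flat. We first flip labels so that every related pair becomes an implication. Call an edge *symmetric* if its missing pair is $00$ or $11$. Flipping a label toggles this property on all incident edges. By Harary's balance criterion [5], all symmetric edges can be removed if every cycle contains an even number of them. This parity is unchanged by flips, and splitting along chords reduces the check to induced cycles. By (b), these have length three or four.

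- In an induced four-cycle the missing pairs agree at every label, so flips turn all four edges into exclusions.
- In a triangle, (a) forces two missing pairs to disagree at some label $j$. After flips they read $i\Rightarrow j\Rightarrow k$, and the third edge is $i\Rightarrow k$.

The parity is even in both cases. After flipping, the constraints therefore form a partial order whose comparability graph has no induced four-vertex path. Such an order is series-parallel [17]. That is, it is a single element, or it splits into two smaller series-parallel orders $P_1,P_2$ that are either unrelated or such that every element of $P_1$ implies every element of $P_2$.

We show by induction that for each $\varepsilon\in(0,1)$ there is an arrangement with $f_i\le f_j$ on $D$ whenever $i\Rightarrow j$, and with a witness of norm at most $\varepsilon$ for every legal labelling. For one label take $f(u)=u$. Otherwise take arrangements for $P_1,P_2$ with parameter $\varepsilon/2$, in separate blocks $u_1,u_2$. If the parts are unrelated, their union suffices.

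In the remaining case, scale all functions by a common positive factor so that $|f_k|<\varepsilon/4$ on $D$. Add a coordinate $x$ and use
$$f_k(u_1)-x\quad(k\in P_1),\qquad f_k(u_2)-x+\varepsilon/2\quad(k\in P_2).$$
All required inequalities hold. A legal labelling is either all ones on $P_2$ or all zeros on $P_1$. It accordingly has a witness of the form $(u_1,0,0)$ or $(0,u_2,\varepsilon/2)$, of norm at most $\varepsilon$. ∎

Since $1/(17-12\sqrt2)=17+12\sqrt2\approx33.97$, Theorems 2 and 8 give a sharp threshold.

**Corollary 9** *If 34 independent copies of a HEX graph are embeddable, then the graph is flat and any number of copies is embeddable. The number 34 cannot be reduced.*

The obstruction also occurs in connected graphs that have very simple inference algorithms. A chain of 169 labels with consecutive labels exclusive is not embeddable, because deleting every fifth label leaves 34 independent copies of the graph in Lemma 7.

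## 5 Prediction Accuracy

Losing a few labellings might be harmless. We now show that, when there are many exclusive groups, a sound model effectively retains only two choices in each. The proof uses the relaxation method [14] to describe a superset of each output by a bounded number of labels. We have not optimized that number.

**Theorem 10** *For any sound ball model on $\ell$ labels there is a family of at most $\ell^{42}$ label sets, none containing three pairwise exclusive labels, such that the active labels of every output lie in one of the sets.*

*Proof:* Ignore empty balls, and let $\rho_k$ be the radius of $B_k$. Put $\varepsilon=2/\sqrt3-1$, so that $\varepsilon^{-2}=21+12\sqrt3<42$.

Fix $z$ with a nonempty output. Let $\rho$ be the radius of a smallest ball containing $z$, and start with $x$ at its center. While some ball containing $z$ is at distance greater than $\varepsilon\rho$ from $x$, replace $x$ by its projection onto that ball. Initially $\|x-z\|^2\le\rho^2$, and each projection reduces this quantity by more than $\varepsilon^2\rho^2$. So there are at most 41 projections. At termination all active labels belong to
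$$S=\{k:\rho_k\ge\rho,\ \operatorname{dist}(x,B_k)\le\varepsilon\rho\}.$$
This set is determined by the initial label and the labels used for projection. Repeating the last label changes nothing, so at most $\ell^{42}$ sets arise.

Suppose $S$ contains three labels with pairwise disjoint balls. Inside each, choose a ball of radius $\rho$ containing its nearest point to $x$. The centers $c_1,c_2,c_3$ are within $(1+\varepsilon)\rho$ of $x$ and more than $2\rho$ apart. This gives the contradiction
$$12\rho^2<\sum_{i<j}\|c_i-c_j\|^2\le3\sum_i\|c_i-x\|^2\le9(1+\varepsilon)^2\rho^2=12\rho^2.\qquad∎$$

Now take $n$ independent groups of $q\ge2$ exclusive labels. Of the $q^n$ labellings that select one label per group, a sound model can output at most $2^n(nq)^{42}$. Draw a target uniformly from these $q^n$ labellings, and define *accuracy* as the expected fraction of groups whose target label is predicted.

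**Corollary 11** *Even if the embedded input may depend arbitrarily on the target, every sound ball model has accuracy at most*
$$\frac2q+\sqrt{\frac{21\ln(nq)}{n}}.$$
*Accuracy $2/q$ is attainable. Scores of the form (1) followed by inference can attain accuracy 1.*

*Proof:* Each set $S$ from Theorem 10 contains at most two labels per group. The fraction $X_S$ of target labels lying in $S$ is therefore an average of $n$ independent Bernoulli variables, with mean at most $2/q$. Accuracy is at most $\mathbb E\max_SX_S$. For a family of $N$ sets, Hoeffding's lemma and Jensen's inequality give
$$\mathbb E\max_S(X_S-\mathbb EX_S)\le\inf_{t>0}\Big(\frac{\ln N}{t}+\frac{t}{8n}\Big)=\sqrt{\frac{\ln N}{2n}}.$$
Substituting $N\le(nq)^{42}$ proves the bound.

To attain $2/q$, embed two labels from each group, at total load zero, and give the other labels empty balls. For the last claim, let the $\nu_k$ be the standard basis vectors, set $\gamma_k=n$, and embed the target $y$ as $z=y$. Then $s_k(z)=2y_k-1$, so maximizing $\sum_k\hat y_ks_k(z)$ over legal $\hat y$ returns $y$. ∎

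## 6 Conclusion

Embedding label constraints in a single space of balls has a fixed capacity that additional dimensions cannot increase. Independent constraints share this capacity additively, and only flat constraints use none of it. For label sets made of several taxonomies, Theorems 2 and 4 determine exactly which taxonomies can share a space. Giving each its own space avoids the loss, as does using boxes [7].

We have not determined the load of an arbitrary connected HEX graph. The complexity of computing it remains open, as does the length of the shortest exclusion chain that cannot be embedded.
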